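# Hierarchical Variational Inequalities with an Unsolvable Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be Lipschitzian on a real Hilbert space and monotone on a closed convex set $C$, and let $F$ be hemicontinuous, strongly monotone and generalized Lipschitzian. We ask what the multi-step inertial regularized methods of Jiang, Wang and Yao compute when the lower-level variational inequality has no solution. For slowly varying parameters $\beta_n\to0$, the rescaled iterates $\beta_nx_n$ converge for every lower-level problem if and only if $F$ has a recession mapping, and the limit then solves a dual variational inequality. Next, an inertial term with full memory estimates the least residual $v$ of the lower-level problem, with error $O(1/n)$ if $v$ is attained. The corresponding estimate from Tseng's method has worst-case order $n^{-1/2}$. Coupling the two schemes gives a single-loop method that converges strongly to the least-residual solution selected by $F$ whenever least-residual solutions exist, and is unbounded otherwise. It needs no error bound, no cocoercivity and no knowledge of $v$.

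**Keywords:** hierarchical variational inequality; inconsistent problem; least residual; multi-step inertia; generalized Lipschitzian mapping

**MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. For $A:H\to H$, write

$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.\tag{1}$$

Given a second mapping $F$, the hierarchical variational inequality problem asks for a point of

$$\mathrm{VI}(\mathrm{VI}(C,A),F).\tag{2}$$

We use two standing conditions.

**(C1)** $A$ is $L$-Lipschitzian on $H$ and monotone on $C$.

**(C2)** $F:H\to H$ is hemicontinuous, $\eta$-strongly monotone and $K$-generalized Lipschitzian. The last property means that $\|Fx-Fy\|\le K(\|x-y\|+1)$ for all $x,y$ [1].

All methods below share one step. Given $w,g\in H$ and $\lambda>0$, it begins with

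$$y=P_C[w-\lambda(Aw+g)].\tag{3}$$

In 2000, Tseng [2] completed this step, for $g=0$, by

$$x^+=y-\lambda(Ay-Aw).\tag{4}$$

In 2011, Censor, Gibali and Reich [3] used instead

$$x^+=P_T[w-\lambda(Ay+g)],\qquad T=\{x:\langle w-\lambda(Aw+g)-y,x-y\rangle\le0\}.\tag{5}$$

For a fixed $\mu\in(0,1)$, the step size can be updated without knowing $L$ [4]:

$$\lambda^+=\min\{\lambda,\ \mu\|w-y\|/\|Aw-Ay\|\}.\tag{6}$$

Quotients with zero denominator are read as $+\infty$. We write $(x^+,\lambda^+)=E(w,g,\lambda)$ for (3) and (6) together with either (4) or (5). Our theorems hold for both choices.

In 2020, Hieu et al. [5,6] solved (2) for Lipschitzian $F$ by taking $g=\beta_nFw$ with $\beta_n\to0$. In 2021, Jiang, Wang and Yao [7] added the multi-step inertia of Dong et al. [8] and proved strong convergence under (C1), (C2) and $\mathrm{VI}(C,A)\ne\emptyset$. Recent complexity results for hierarchical problems [9,10] also concern a solvable lower level.

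The generalized Lipschitz condition compares values of $F$ arbitrarily far from the origin, yet the iterates in [7] are bounded. This suggests looking at the case in which they are not:

> What do these methods compute when $\mathrm{VI}(C,A)=\emptyset$, and can $F$ still select a best substitute for a solution?

To make the question precise, put

$$S(b)=\mathrm{VI}(C,A-b),\qquad R=\overline{\{b\in H:S(b)\ne\emptyset\}},\qquad v=P_R0 .$$

The set $R$ is convex by Lemma 1 below. We call $v$ the *least residual* and the points of $S(v)$ *least-residual solutions*. The natural extension of (2) is to find

$$\hat x\in\mathrm{VI}(S(v),F).\tag{7}$$

If $\mathrm{VI}(C,A)\ne\emptyset$, then $v=0$ and (7) is (2). In general, (7) has three levels, and $S(b)$ can jump under arbitrarily small changes of $b$.

The closest earlier work concerns nonexpansive mappings. Pazy [11] and Reich [12] identified the analogue of $v$ as a limit of normalized iterates and resolvents. Applegate et al. [13] and Park and Ryu [14] obtained the rate $O(1/n)$ when it is attained. Under (C1), those results apply to the resolvent of $A+N_C$, whose evaluation needs an inner loop. Least-residual solutions are close relatives of the normal solutions of Bauschke, Hare and Moursi [15]. Moursi [16] computed normal solutions of affine problems by estimating $v$ on a faster time scale. Bauschke and Moursi [17] proved weak convergence to normal solutions for a class of convex minimization problems. We know of no method that converges strongly to a least-residual solution under (C1) alone.

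In this paper, we give such a method, and its limit solves (7). Section 3 describes the original methods without solvability. Section 4 estimates $v$, Section 5 carries out the selection, and Section 6 gives examples that delimit the results.

## 2. Preliminaries

We begin with two known lemmas.

**Lemma 1** ([1,18,19]). *Let $D\subset H$ be nonempty, closed and convex, and let $G:H\to H$ be hemicontinuous and monotone on $D$.*

(i) *$\mathrm{VI}(D,G)=\{x\in D:\langle Gy,y-x\rangle\ge0\text{ for all }y\in D\}$. In particular, this set is closed and convex.*

(ii) *If $G$ is strongly monotone on $D$, then $\mathrm{VI}(D,G)$ is a singleton.*

(iii) *$G+N_D$ is maximal monotone, and the closure of its range is convex.*

Thus $B=A+N_C$ is maximal monotone, and $x\in S(b)$ if and only if $b\in Bx$.

**Lemma 2** ([20]). *Let $a_n,\sigma_n\ge0$ and $\gamma_n\in(0,1)$, with $\sum\gamma_n=\infty$ and $\sum\sigma_n<\infty$. If $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\xi_n+\sigma_n$ for large $n$, then $\limsup a_n\le c:=\max\{0,\limsup\xi_n\}$.*

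The usual statement has $c=0$. The general case follows by applying it to $\max\{a_n-c,0\}$.

The first inequality of the next lemma is standard; compare [7].

**Lemma 3.** *Let $(x^+,\lambda^+)=E(w,g,\lambda)$, $\nu=\mu\lambda/\lambda^+$ and $u\in C$. Then*

$$\|x^+-u\|^2\le\|w-u\|^2-(1-\nu^2)\|w-y\|^2+2\lambda\langle Ay+g,u-y\rangle.\tag{8}$$

*If $\nu<1$ and $\langle Ay-b,u-y\rangle\le\varepsilon$, then, with $\kappa=\nu^2/(1-\nu^2)$,*

$$\|x^+-u\|^2\le\|w-u-\lambda(g+b)\|^2+\kappa\lambda^2\|g+b\|^2+2\lambda\varepsilon.\tag{9}$$

*For $u\in S(b)$, one may take $\varepsilon=0$.*

**Proof.** Put $a=w-\lambda(Aw+g)$, $d=\lambda(Aw-Ay)$ and $h=Ay+g$. Then

$$\|d\|\le\nu\|w-y\|,\qquad w-y-d=\lambda h+(a-y),\qquad\langle a-y,u-y\rangle\le0.$$

For (4), inequality (8) follows from the identity

$$\|y+d-u\|^2=\|w-u\|^2-\|w-y\|^2+\|d\|^2+2\langle w-y-d,u-y\rangle.$$

For (5), we have $u\in T$, so

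$$\|x^+-u\|^2\le\|w-u\|^2-\|w-x^+\|^2+2\lambda\langle h,u-x^+\rangle.$$

Since $x^+\in T$, we also have $\lambda\langle h,y-x^+\rangle\le\langle w-y-d,y-x^+\rangle$. Now (8) follows from

$$-\|w-x^+\|^2+2\langle w-y-d,y-x^+\rangle=-\|w-y\|^2+\|d\|^2-\|y-x^++d\|^2.$$

To obtain (9), insert $\langle Ay+g,u-y\rangle\le\varepsilon+\langle g+b,u-y\rangle$ into (8) and use

$$2\lambda\langle g+b,w-y\rangle\le(1-\nu^2)\|w-y\|^2+(1+\kappa)\lambda^2\|g+b\|^2.$$

The last assertion follows from Lemma 1(i). □

Step sizes generated by (6) decrease to a limit $\lambda_\infty\ge\min\{\lambda_1,\mu/L\}$. Hence $\nu_n\to\mu$, and (9) is available for large $n$ with bounded $\kappa_n$.

**Lemma 4.** *If $p\in S(b)$ and $s\ge0$, then $p-sv\in C$ and*

$$\langle Ay-b,p-sv-y\rangle\le s\langle b-v,v\rangle\qquad\text{for all }y\in C.$$

**Proof.** Every $b'\in R$ satisfies $\langle b'-v,v\rangle\ge0$. Let $q=P_C(p-sv)$ and $d=p-sv-q\in N_C(q)$. Since $Aq+td\in R$ for all $t>0$, we get $\langle d,v\rangle\ge0$. Thus $\|d\|^2=\langle d,p-q\rangle-s\langle d,v\rangle\le0$, which proves the first assertion. The second follows from $\langle Ay-b,p-y\rangle\le0$ and $\langle Ay-v,v\rangle\ge0$. □

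For $\beta>0$, set $F_\beta z=\beta F(z/\beta)$. This mapping is $\eta$-strongly monotone, and

$$\|F_\beta z-F_\beta z'\|\le K(\|z-z'\|+\beta).\tag{10}$$

**Definition 1.** *$F$ has a recession mapping if the strong limit $F_\infty z=\lim_{t\to\infty}F(tz)/t$ exists for every $z\in H$.*

By (10), $F_\infty$ is then $K$-Lipschitzian, even if $F$ is discontinuous. It is also $\eta$-strongly monotone, hence bijective, and $b\mapsto-F_\infty^{-1}(-b)$ is Lipschitzian and strongly monotone. By Lemma 1(ii) on $R$, exactly one pair $(z_F,v_F)$ solves the *dual problem*

$$v_F=-F_\infty z_F\in R,\qquad\langle z_F,b-v_F\rangle\le0\quad\text{for all }b\in R.\tag{11}$$

For example, if $F_\infty=Q$ is linear and self-adjoint, then $v_F$ minimizes $\langle Q^{-1}b,b\rangle$ over $R$. In general, $v_F\ne v$.

Let $x_\beta$ be the unique point of $\mathrm{VI}(C,A+\beta F)$, and put $b_\beta=-\beta Fx_\beta$. Then $x_\beta\in S(b_\beta)$.

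**Lemma 5.** *The vectors $\beta x_\beta$ and $b_\beta$ are bounded for $\beta$ in bounded intervals, and the following hold.*

(i) $\|v\|/K\le\liminf_{\beta\to0}\beta\|x_\beta\|\le\limsup_{\beta\to0}\beta\|x_\beta\|\le\|v\|/\eta$.

(ii) $\eta\|x_\alpha-x_\beta\|\le\|b_\beta\|\,|1/\alpha-1/\beta|$ *for all $\alpha,\beta>0$.*

(iii) *If $F$ has a recession mapping, then $\beta x_\beta\to z_F$ as $\beta\to0$.*

**Proof.** Let $p\in S(b)$. Monotonicity of $B$ gives $\langle b_\beta-b,x_\beta-p\rangle\ge0$. With the strong monotonicity of $F$, this yields

$$\beta\eta\|x_\beta-p\|\le\|b+\beta Fp\|.\tag{12}$$

Moreover, $\|v\|\le\|b_\beta\|\le\beta(K\|x_\beta\|+K+\|F0\|)$. These inequalities prove the boundedness assertions. They also prove (i), because $b$ can be taken arbitrarily close to $v$. For (ii), apply (12) at the parameter $\alpha$ with $p=x_\beta$ and $b=b_\beta$.

For (iii), put $z_\beta=\beta x_\beta$. For $p\in S(b)$, monotonicity gives

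$$\langle b_\beta-v_F,z_\beta\rangle\ge\langle b-v_F,z_\beta\rangle+\beta\langle b_\beta-b,p\rangle.$$

Letting $\beta\to0$ and then $b\to v_F$, we find $\liminf\langle b_\beta-v_F,z_\beta\rangle\ge0$. By (11), it follows that $\liminf\langle b_\beta-v_F,z_\beta-z_F\rangle\ge0$. Since $F_\beta z_\beta=-b_\beta$,

$$\eta\|z_\beta-z_F\|^2\le-\langle b_\beta-v_F,z_\beta-z_F\rangle+\langle F_\infty z_F-F_\beta z_F,z_\beta-z_F\rangle.$$

The upper limit of the right-hand side is at most zero. □

## 3. The Multi-Step Inertial Methods without Solvability

The two methods of [7] can be stated together.

---

**Algorithm 1** Multi-step inertial regularized method

**Initialization:** Take $x_0,x_1\in H$, $\lambda_1>0$, an integer $N\ge1$ and positive numbers $\beta_n$. For $1\le i\le N$, take $\alpha_i\ge0$ and a summable positive sequence $\{\sigma_{i,n}\}_n$.

**Step 1.** With $\alpha_{i,n}=\min\{\alpha_i,\ \sigma_{i,n}/\|x_{n-i+1}-x_{n-i}\|\}$, put

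$$w_n=x_n+\sum_{i=1}^{\min\{N,n\}}\alpha_{i,n}(x_{n-i+1}-x_{n-i}).$$

**Step 2.** Put $(x_{n+1},\lambda_{n+1})=E(w_n,\beta_nFw_n,\lambda_n)$.

---

Note that $\|w_n-x_n\|\le\sigma_n:=\sum_i\sigma_{i,n}$ and $\sum\sigma_n<\infty$. In this section, we assume

$$\beta_n\to0,\qquad 1/\beta_{n+1}-1/\beta_n\to0.\tag{13}$$

Given the first condition, the second is equivalent to the hypothesis $(\beta_{n+1}-\beta_n)/\beta_n^2\to0$ of [7]. It implies $n\beta_n\to\infty$, and so $\sum\beta_n=\infty$.

**Theorem 1.** *Assume (C1), (C2) and (13), and let $\{x_n\}$ be generated by Algorithm 1.*

(i) *We have $\beta_n(x_n-x_{\beta_n})\to0$ and*

$$\|v\|/K\le\liminf\beta_n\|x_n\|\le\limsup\beta_n\|x_n\|\le\|v\|/\eta.$$

(ii) *If $F$ has a recession mapping, then $\beta_nx_n\to z_F$ and $-\beta_nFx_n\to v_F$ strongly.*

(iii) *Conversely, if $\{\beta_nx_n\}$ converges strongly whenever $C=H$ and $A$ is constant, then $F$ has a recession mapping.*

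**Proof.** (i) Apply (9) with $u=x_{\beta_n}$ and $b=b_{\beta_n}$, so that $g+b=\beta_n(Fw_n-Fu)$. With $r_n=\|w_n-x_{\beta_n}\|$, we get for large $n$

$$\begin{aligned}\|x_{n+1}-x_{\beta_n}\|^2&\le(1-2\eta\lambda_n\beta_n)r_n^2+2(1+\kappa_n)K^2\lambda_n^2\beta_n^2(r_n^2+1)\\&\le(1-a\beta_n)^2r_n^2+M^2\beta_n^2,\end{aligned}$$

where $a=\eta\lambda_\infty/2$ and $M$ is a constant. Put $D_n=\|x_n-x_{\beta_n}\|$. By Lemma 5(ii), after enlarging $M$,

$$D_{n+1}\le(1-a\beta_n)D_n+\sigma_n+M\beta_n+M|1/\beta_{n+1}-1/\beta_n|.\tag{14}$$

Condition (13) gives $\beta_{n+1}/\beta_n=1+o(\beta_n)$. Consequently,

$$\beta_{n+1}D_{n+1}\le(1-a\beta_n/2)\beta_nD_n+o(\beta_n)$$

for large $n$, and $\beta_nD_n\to0$ by Lemma 2. The bounds follow from Lemma 5(i).

(ii) The first limit follows from (i) and Lemma 5(iii). Since $\beta_nFx_n=F_{\beta_n}(\beta_nx_n)$, the second follows from (10).

(iii) Take $A\equiv-b$, so that $F_\beta(\beta x_\beta)=b$. By (i), $\beta_nx_{\beta_n}$ has a limit $Jb$. Every large real number lies within distance one of some $1/\beta_n$. Hence Lemma 5(ii) gives $\beta x_\beta\to Jb$ as $\beta\to0$. Passing to the limit in (10) and in the strong monotonicity of $F_\beta$, we obtain

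$$\|b-b'\|\le K\|Jb-Jb'\|,\qquad\langle b-b',Jb-Jb'\rangle\ge\eta\|Jb-Jb'\|^2.$$

Thus $J$ is Lipschitzian and strongly monotone, hence onto. Finally, (10) gives $F_\beta(Jb)\to b$ for every $b$. □

**Remark 1.** If $v\neq0$ in (ii), then $z_F$ strictly separates $R$ from the origin, since $\sup_{b\in R}\langle z_F,b\rangle\le-\eta\|z_F\|^2<0$. A recession mapping need not exist, as $Ft=3t+t\sin\log(1+|t|)$ shows on $\mathbb R$.

## 4. A Full-Memory Inertial Method

By Theorem 1, the iterates drift to infinity when $v\ne0$. We now use inertia to anticipate this drift. Using a prediction so that only its error enters the estimates is the idea behind optimistic methods [21].

---

**Algorithm 2** Full-memory inertial method

**Initialization:** Take $u_1\in H$ and $\tau_1>0$. Put $v_1=0$ and $\Lambda_0=0$.

**Step 1.** Put $\tilde w_n=u_n-\tau_nv_n$ and $(u_{n+1},\tau_{n+1})=E(\tilde w_n,-v_n,\tau_n)$.

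**Step 2.** Put $\Lambda_n=\Lambda_{n-1}+\tau_n$ and $v_{n+1}=(u_1-u_{n+1})/\Lambda_n$.

---

For $n\ge2$, we have

$$\tilde w_n=u_n+\frac{\tau_n}{\Lambda_{n-1}}\sum_{i=1}^{n-1}(u_{n-i+1}-u_{n-i}),\qquad-v_n=\frac{\tilde w_n-u_1}{\Lambda_n}.$$

So Algorithm 2 has the form of Algorithm 1 with $F=I-u_1$ and $\beta_n=1/\Lambda_n$. Its inertial term uses all past differences, with equal weights and no safeguard.

**Theorem 2.** *Under (C1), Algorithm 2 satisfies $v_n\to v$ strongly. If $S(v)\ne\emptyset$, then $\|v_n-v\|=O(1/n)$. If in addition $\tau_1\le\mu/L$, then, with $\kappa=\mu^2/(1-\mu^2)$,*

$$\|v_{n+1}-v\|\le\frac{\exp(\kappa\pi^2/6)}{n}\left(\frac{2\operatorname{dist}(u_1,S(v))}{\tau_1}+\sqrt{2\kappa}\,\|v\|\right),\qquad n\ge1.\tag{15}$$

**Proof.** After a translation, assume $u_1=0$. Fix $b$ and $p\in S(b)$, and put

$$\delta=\|b-v\|,\qquad r_n=\|u_n+\Lambda_{n-1}v-p\|.$$

By Lemma 4, inequality (9) applies to the moving point $u=p-\Lambda_nv$ with $\varepsilon=\Lambda_n\delta\|v\|$. Here

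$$\tilde w_n-u-\tau_n(b-v_n)=(u_n+\Lambda_{n-1}v-p)-\tau_n(b-v).$$

Therefore, for large $n$,

$$r_{n+1}^2\le(r_n+\tau_n\delta)^2+\kappa_n\tau_n^2\|v_n-b\|^2+2\tau_n\Lambda_n\delta\|v\|.\tag{16}$$

For $n\ge2$, the definition of $v_n$ gives

$$\|v_n-v\|\le(r_n+\|p\|)/\Lambda_{n-1}.\tag{17}$$

Put $\rho_n=r_n/\Lambda_{n-1}$ and $\theta_n=\tau_n/\Lambda_n$. Then $\theta_n\to0$ and $\sum\theta_n=\infty$. By (17), $\|v_n-b\|^2\le2\rho_n^2+O(1)$. Divide (16) by $\Lambda_n^2$ and use

$$((1-\theta_n)\rho_n+\theta_n\delta)^2\le(1-\theta_n)\rho_n^2+\theta_n\delta^2.$$

For large $n$, this gives

$$\rho_{n+1}^2\le(1-\theta_n/2)\rho_n^2+\theta_n\big(\delta^2+2\delta\|v\|+o(1)\big).$$

Lemma 2 and (17) yield $\limsup\|v_n-v\|^2\le2\delta^2+4\delta\|v\|$. Since $\delta$ can be arbitrarily small, $v_n\to v$.

Now suppose that $S(v)\ne\emptyset$. Take $b=v$ and $p=P_{S(v)}0$, and put $\Psi_n=r_n^2+\|p\|^2$. Since $\Lambda_{n-1}\ge(n-1)\tau_n$, inequalities (16) and (17) give

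$$\Psi_{n+1}\le\left(1+\frac{2\kappa_n}{(n-1)^2}\right)\Psi_n$$

for large $n$. Hence $\{\Psi_n\}$ is bounded, and $\|v_{n+1}-v\|\le\sqrt{2\Psi_{n+1}}/\Lambda_n=O(1/n)$.

If $\tau_1\le\mu/L$, then $\tau_n=\tau_1$, $\kappa_n=\kappa$, and (16) holds for all $n\ge1$. Thus $\Psi_2\le2\|p\|^2+\kappa\tau_1^2\|v\|^2$ and $\Psi_{n+1}\le\exp(\kappa\pi^2/3)\Psi_2$. This proves (15). □

**Remark 2.**

(i) Replacing $v_n$ by $0$ in Step 1 gives the ordinary Tseng or subgradient extragradient method. If $S(v)\ne\emptyset$, then (16) becomes $r_{n+1}^2\le r_n^2+\kappa_n\tau_n^2\|v\|^2$, so the estimate in Step 2 has error $O(n^{-1/2})$. Example 2 shows that this worst-case order is attained for Tseng's method.

(ii) For $C=H$, the vector $v_{n+1}$ is a weighted average of values of $A$. Park and Ryu [14] proved a lower bound of order $1/n$ for such estimates, for span methods in high dimension, with $I-A$ nonexpansive. The order in (15) is therefore optimal in that class.

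## 5. Shifted Multi-Step Inertial Methods

Given vectors $e_n\in H$, replace Step 2 of Algorithm 1 by

$$(x_{n+1},\lambda_{n+1})=E(w_n,\ \beta_nFw_n-e_n,\ \lambda_n).\tag{18}$$

The proof of part (i) below uses Maingé's idea [22] that only indices with small $\|w_n-y_n\|$ matter.

**Lemma 6.** *Assume (C1), (C2), $\beta_n\to0$, $\sum\beta_n=\infty$ and $e_n\to e$, and let $\{x_n\}$ be generated by (18).*

(i) *If $S(e)\ne\emptyset$ and $\|e_n-e\|=o(\beta_n)$, then $\{x_n\}$ converges strongly to the unique point $x^*$ of $\mathrm{VI}(S(e),F)$.*

(ii) *If $S(e)=\emptyset$, then $\{x_n\}$ is unbounded.*

**Proof.** Write $g_n=\beta_nFw_n-e_n$.

(i) Put $r_n=\|w_n-x^*\|$, $c=(1-\mu^2)/4$ and $h_n=(g_n+e)/\beta_n=Fw_n+o(1)$. We have $\langle Ay_n-e,x^*-y_n\rangle\le0$. So (8) and Young's inequality give, for large $n$,

$$\|x_{n+1}-x^*\|^2\le r_n^2-c\|w_n-y_n\|^2-2\lambda_n\beta_n\langle h_n,w_n-x^*\rangle+\lambda_n^2\beta_n^2\|h_n\|^2/c.$$

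By (C2), $\|h_n\|^2=O(1+r_n^2)$ and

$$\langle h_n,w_n-x^*\rangle\ge\eta r_n^2+\langle Fx^*,w_n-x^*\rangle-o(1)(1+r_n^2).$$

With $\gamma_n=\eta\lambda_n\beta_n$, it follows for large $n$ that

$$\|x_{n+1}-x^*\|^2\le(1-\gamma_n)r_n^2+\gamma_n(\xi_n+o(1)),\tag{19}$$

where

$$\xi_n=\frac2\eta\langle Fx^*,x^*-w_n\rangle-\frac c{\gamma_n}\|w_n-y_n\|^2.$$

Since $\xi_n\le r_n^2/2+2\|Fx^*\|^2/\eta^2$, there is a constant $M$ such that, for large $n$,

$$\|x_{n+1}-x^*\|\le\max\{r_n,M\}\le\max\{\|x_n-x^*\|,M\}+\sigma_n.$$

Thus $\{x_n\}$, $\{w_n\}$ and $\{Fw_n\}$ are bounded, and $g_n\to-e$.

We claim that $\limsup\xi_n\le0$. Otherwise, along a subsequence, $\xi_n\ge\varepsilon>0$ and $w_n\rightharpoonup\bar x$. Along this subsequence, $\|w_n-y_n\|^2=O(\gamma_n)\to0$, so $y_n\rightharpoonup\bar x\in C$. For $x\in C$, formula (3) gives

$$\langle Aw_n+g_n,x-y_n\rangle\ge\langle w_n-y_n,x-y_n\rangle/\lambda_n.$$

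Hence $\langle Ax-e,x-y_n\rangle\ge\langle Ay_n-e,x-y_n\rangle\ge-o(1)$. By Lemma 1(i), $\bar x\in S(e)$. But then $\langle Fx^*,x^*-\bar x\rangle\le0$, which contradicts $\xi_n\ge\varepsilon$.

Finally, $r_n^2\le\|x_n-x^*\|^2+O(\sigma_n)$. Applying Lemma 2 to (19) gives $x_n\to x^*$.

(ii) Suppose that $\{x_n\}$ is bounded. Then $\{w_n\}$ and $\{y_n\}$ are bounded, and $g_n\to-e$. For $u\in C$, inequality (8) and monotonicity give

$$2\lambda_n\langle Au-e,y_n-u\rangle\le\|x_n-u\|^2-\|x_{n+1}-u\|^2+o(1).$$

Sum these inequalities and divide by $\sum_{k\le n}\lambda_k\ge n\lambda_\infty$. By Lemma 1(i), every weak cluster point of the bounded averages $\sum_{k\le n}\lambda_ky_k/\sum_{k\le n}\lambda_k$ belongs to $S(e)$. Hence $S(e)\ne\emptyset$. □

---

**Algorithm 3** Shifted multi-step inertial regularized method

**Initialization:** Initialize Algorithms 1 and 2.

**Step 1.** Perform the $n$th iteration of Algorithm 2 to obtain $v_{n+1}$.

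**Step 2.** Compute $w_n$ as in Algorithm 1, and put

$$(x_{n+1},\lambda_{n+1})=E(w_n,\ \beta_nFw_n-v_{n+1},\ \lambda_n).$$

---

**Theorem 3.** *Assume (C1), (C2), $\beta_n\to0$ and $n\beta_n\to\infty$. If a least-residual solution exists, then the sequence $\{x_n\}$ of Algorithm 3 converges strongly to the unique solution $\hat x$ of (7). Otherwise, $\{x_n\}$ is unbounded.*

**Proof.** The assumptions imply $\sum\beta_n=\infty$. By Theorem 2, $v_{n+1}\to v$. If $S(v)\ne\emptyset$, then also $\|v_{n+1}-v\|=O(1/n)=o(\beta_n)$. Apply Lemma 6. □

**Remark 3.** Every choice of parameters allowed in [7] is allowed in Theorem 3, as is $\beta_n=n^{-p}$ for any $0<p<1$. One iteration uses two projections onto $C$, four values of $A$ and one value of $F$. None of $L$, $K$, $\eta$ and $v$ is required. On a solvable problem, the limit is the same as in [7].

Theorem 1 suggests another extension of (2), namely $\mathrm{VI}(S(v_F),F)$, in which $F$ also selects the residual. This problem can be solved if a rate for the limit in Definition 1 is known, but not in general.

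**Theorem 4.**

(i) *Assume (C1) and (C2). Let $\omega(t)\ge1/t$ and $\omega(t)\to0$ as $t\to\infty$. Suppose that $F$ has a recession mapping with $\|F(tz)/t-F_\infty z\|=O(\omega(t))$ for each $z$, and that $S(v_F)\ne\emptyset$. Let $\{u_n\}$ be generated by Algorithm 1 with regularization parameters $n^{-1/2}$. Then (18), with $e_n=-n^{-1/2}Fu_n$ and $\beta_n=\omega(\sqrt n)^{1/2}$, converges strongly to the point of $\mathrm{VI}(S(v_F),F)$.*

(ii) *There is a monotone Lipschitzian $A$ on $C=H=\mathbb R^2$, with $S(b)\neq\emptyset$ for all $b\in R$, for which the following holds. No deterministic method that accesses $F$ only through finitely many values per iteration converges to the point of $\mathrm{VI}(S(v_F),F)$ for all $\frac12$-strongly monotone, $2$-Lipschitzian mappings $F$ that have a recession mapping.*

**Proof.** (i) Fix $p\in S(v_F)$. For $b\in By$ and $s\ge0$, monotonicity and (11) give $\langle b-v_F,y-p-sz_F\rangle\ge0$. By maximality, $p+sz_F\in S(v_F)$. Take $s=1/\beta$ and use (12) and (10):

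$$\eta\|\beta x_\beta-\beta p-z_F\|\le\|F_\beta(z_F+\beta p)-F_\infty z_F\|=O(\omega(1/\beta)).$$

For the parameters $n^{-1/2}$, the last two terms of (14) are $O(n^{-1/2})$. By Lemma 2, $u_n-x_{n^{-1/2}}$ is therefore bounded. Thus $\|n^{-1/2}u_n-z_F\|=O(\omega(\sqrt n))$, and (10) gives $\|e_n-v_F\|=O(\omega(\sqrt n))=o(\beta_n)$. Since $\beta_n\ge n^{-1/4}$, Lemma 6(i) applies.

(ii) Let $A(t,s)=(-1,\ s-P_{[-1,1]}s)$. Its range is $R=\{-1\}\times\mathbb R$. Consider

$$F(t,s)=(t,\ s-\varphi(t)),$$

where $\varphi$ is $1$-Lipschitzian, vanishes on $(-\infty,0]$, and satisfies $\varphi(t)/t\to\delta\ge0$ as $t\to\infty$. Such an $F$ belongs to the stated class, with $z_F=(1,0)$ and $v_F=(-1,\delta)$. The point to be computed is $(0,0)$ if $\delta=0$, and $(0,1+\delta)$ if $\delta>0$.

Suppose that a method succeeds on all these mappings. Put $\delta_j=0$ for even $j$ and $\delta_j=1/j$ for odd $j$. Start with $\varphi_0=0$ and $n_{-1}=T_{-1}=0$. Given $\varphi_j$, proceed as follows.

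- Choose $n_j>n_{j-1}$ such that the $n_j$th output for $\varphi_j$ is within $1/4$ of the correct point.
- Choose $T_j>T_{j-1}+1$ larger than the first coordinates of all points queried up to that iteration.
- Let $\varphi_{j+1}$ agree with $\varphi_j$ on $(-\infty,T_j]$ and continue with slope $\delta_{j+1}$.

The limit $\varphi$ of these functions is admissible with $\delta=0$. Its $n_j$th output equals that for $\varphi_j$. The second coordinate of this output is at most $1/4$ for even $j$ and at least $3/4$ for odd $j$. So the outputs do not converge, a contradiction. □

## 6. Examples

The following examples are computed in closed form. In Examples 1 and 3, all $\alpha_i$ are zero.

**Example 1.** The second condition in (13) cannot be replaced by $\sum\beta_n=\infty$ in Theorem 1. Let $C=H=\mathbb R^2$, $A\equiv(-1,-1)$, $F=\operatorname{diag}(1,2)$, $\lambda_1=1$ and $\beta_n=1/n$. Starting from $x_1=(1/2,1/3)$, Algorithm 1 gives $x_n=n(1/2,1/3)$. This vector is not even parallel to $z_F=(1,1/2)$. For solvable problems, by contrast, Lemma 6 with $e_n=0$ shows that the replacement is harmless.

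**Example 2.** The estimate from the ordinary Tseng method can have error of order $n^{-1/2}$. Let $H=\mathbb R\times\mathbb C\times\mathbb R$, regarded as $\mathbb R^4$, and $C=\{(t,\zeta,h):h=0\}$. Fix $n\ge64$ and put $\theta=n^{-1/2}$. Write $\rho=1-i\theta-\theta^2=|\rho|\exp(-i\phi)$ with $0<\phi<1$, and define

$$A(t,\zeta,h)=\Big(-1,\ \ i\theta\zeta+\tfrac18\min\{|h|,1\}\exp(-i\phi t),\ \ -\tfrac18t\Big).$$

This mapping is $\frac12$-Lipschitzian on $H$ and monotone on $C$. It is not monotone on all of $H$, which (C1) permits. We have $v=(-1,0,0)$ and $0\in S(v)$.

Take $\mu=1/2$, initial step size $1$ and $u_1=0$. The step size stays equal to $1$. For $k\ge2$, Tseng's method gives $u_k=(k-1,\zeta_k,1/8)$, where

$$\zeta_2=0,\qquad\zeta_{k+1}=\rho\zeta_k+\frac{i\theta}{64}\exp(-i\phi(k-1)).$$

The forcing is in resonance with $\rho$. Since $|\rho|^2\ge1-1/n$, we have $|\rho|^j\ge1/2$ for $j\le n-2$. Therefore

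$$\Big\|\frac{u_1-u_{n+1}}n-v\Big\|\ge\frac{|\zeta_{n+1}|}n=\frac{\theta}{64n}\sum_{j=0}^{n-2}|\rho|^j\ge\frac1{256\sqrt n}.$$

For the same data, (15) shows that Algorithm 2 has error at most $3/(2n)$.

**Example 3.** The condition $n\beta_n\to\infty$ cannot be replaced by $\sum\beta_n=\infty$ in Theorem 3. Let $H=\mathbb R$, $C=[1,\infty)$, $A=0$ and $Fx=x-3$, so that $\hat x=3$. With $u_1=0$ and $\tau_1=1$, Algorithm 2 gives $v_{n+1}=-1/n$. For $\beta_n=1/n$, we get $\beta_nFx-v_{n+1}=(x-2)/n$. Hence Algorithm 3, started at $x_1=2$, remains at $2$.

## 7. Conclusions

Under (C1) and (C2), the results of [7] extend to unsolvable lower-level problems in three ways.

(i) Under (13), the original methods escape at the scale $1/\beta_n$ when $v\ne0$. If $F$ has a recession mapping, their rescaled iterates solve the dual problem (11).

(ii) When the least residual is attained, the full-memory inertial method estimates it with error $O(1/n)$, compared with the worst-case order $n^{-1/2}$ for Tseng's method.

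(iii) Algorithm 3 converges strongly to the solution of (7) whenever that problem has one.

The rates concern the estimate of $v$; we prove no rate for $\|x_n-\hat x\|$.
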